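# SHARP LOGARITHMIC LIMITS ON SELECTING AMONG FIXED PROPOSALS IN MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler with several learned proposals can choose among them using its current state. We determine how much this freedom can improve on Metropolis–Hastings (MH) with the best fixed mixture. The proposals are fixed distributions, each global update makes one draw, and $\alpha$ is the largest overlap between the target and a mixture. For every reversible selection rule, some fixed mixture loses at most a factor $48\log_2(2/\alpha)$ in Dirichlet form. The same weights serve every square-integrable observable and every reversible local kernel. The bound needs no spectral gap and does not depend on the number of proposals. We then allow auxiliary memory, as in lifted MH. Suppose both update types preserve a joint stationary law, global moves have a symmetric flux, and local moves are reversible and positive. Then the time needed to estimate all observables improves by at most $O(\log^2(2/\alpha))$. One family of targets attains both orders. Gains of order $1/\alpha$ become possible if flux symmetry is dropped, or if the limit of one draw holds only on average.

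## 1 Introduction

Learned global proposals give local Markov chain Monte Carlo (MCMC) a route between distant modes (Gabrié et al., 2022; Samsonov et al., 2022; Hackett et al., 2025). When several proposals have been trained, the sampler must decide which one to use. *Independent mixing* draws from a mixture with fixed weights. Alternatively, the current state can decide through a partition, a switching rule or a gating network. An MH step corrects either choice.

Anonymous (2026) compares these choices with the proposal densities held fixed. That work characterizes when a one-parameter switching rule helps every observable, and shows that routing by the current block can trap the chain. Its switching rule gains 13% on a benchmark of inverse problems. The broader question remains open: could a better rule gain much more? With $K$ proposals, an elementary comparison limits the gain only to a factor $K$. Nonreversible chains can also achieve square-root speedups in other settings.

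We answer this question for all reversible rules that make one draw per update, and for a broad class of rules with memory. The answer depends on the overlap $\alpha$, which is one minus the total variation distance from the target to the nearest mixture. The largest gain is of order $\log(1/\alpha)$ for reversible rules and $\log^2(1/\alpha)$ with memory. Even when the overlap is exponentially small in the dimension, these gains are only polynomial.

The main argument uses the symmetry of accepted moves. A rule that can leave a set of states must also propose those states from somewhere else. A minimax argument turns this observation into a single mixture that covers the whole set. Only $O(\log(2/\alpha))$ such mixtures are needed to account for all accepted moves, and their average is the fixed competitor.

**Contributions.** We bound the gain of every reversible one-draw rule, simultaneously over observables and reversible local kernels (Theorem 1). We bound the worst-observable gain from memory when the global flux is symmetric and local moves are positive (Theorem 2). We attain both orders against the best possible fixed weights (Theorem 3). We also show that the draw limit and flux symmetry are both needed (Proposition 4).

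## 2 Related work

**State-dependent selection.** Regional and mode-jumping samplers choose proposals using the current state or an auxiliary label (Craiu et al., 2009; Pompe et al., 2020). Maire & Vandekerkhove (2018) select among general reversible kernels. In a $d$-dimensional example, they gain a factor of order $d$ over a uniform Gibbs scan. Our components do not depend on the current state, and our baseline uses optimized weights. In multiple importance sampling, Veach & Guibas (1995) show that weighting by the mixture density is nearly optimal. That setting has no acceptance step or local chain.

**Limits on proposal mechanisms.** Peskun–Tierney ordering identifies the best reversible acceptance rule for a given proposal (Tierney, 1998). Liu (1996) analyzes independence MH, and Yang & Liu (2023) compare it with its multiple-try version. The closest general limit is due to Pozza & Zanella (2024): a reversible scheme with $N$ candidates gains at most a factor $N$ over a single-proposal chain. Their comparison chain still has a state-dependent proposal. Theorem 1 removes that dependence at a sharp logarithmic cost.

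**Lifting and regeneration.** Lifting can turn diffusive motion into ballistic motion, and general bounds permit up to a square-root speedup (Chen et al., 1999; Diaconis et al., 2000; Eberle & Lörler, 2024). Theorem 2 gives a much smaller limit for selection among fixed proposals. Its proof combines our decomposition with three established tools: dyadic truncation (Bakry et al., 1995), the rounding idea behind the improved Cheeger inequality (Kwok et al., 2013), and forward–backward martingales (Lyons & Zheng, 1988; Naor et al., 2006). The regeneration step in Section 5 is known (Brockwell & Kadane, 2005; Douc et al., 2022).

## 3 Reversible selection and fixed mixtures

Fix a target $\pi$, not a point mass, on a standard Borel space, and probability measures $r_1,\dots,r_K$. Let $u_a$ be the density with respect to $\pi$ of the absolutely continuous part of $r_a$. For $v$ in the simplex $\Delta$, write $q_v=\sum_a v_ar_a$ and $u_v=\sum_a v_au_a$. Inequalities between functions hold almost everywhere. The letters $c,C$ in bounds denote positive universal constants.

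A $\pi$-reversible kernel $Q$ has Dirichlet form $\mathcal E_Q(f)=\langle f,(I-Q)f\rangle_\pi$ and gap $\operatorname{Gap}(Q)=\inf_f\mathcal E_Q(f)/\operatorname{Var}_\pi(f)$. For centered $f\in L^2(\pi)$, let $\operatorname{avar}(f,Q)$ be the asymptotic variance of the stationary ergodic average. The spectral theorem gives

$$V(f,Q):=\operatorname{avar}(f,Q)+\|f\|_\pi^2=2\sup_{h\in L^2(\pi)}\{2\langle f,h\rangle_\pi-\mathcal E_Q(h)\}, \tag{1}$$

where the value $+\infty$ is allowed.

**Selection rules and their fluxes.** A *selector* is a measurable map $s$ from states to $\Delta$. At $x$, the sampler draws a label $a\sim s(x)$ and a candidate $z\sim r_a$. It then moves to $z$ or stays at $x$. If this update is $\pi$-reversible, it never accepts into a $\pi$-null set in stationarity. Its accepted moves therefore have a symmetric density $k$ with respect to $\pi\otimes\pi$, and

$$0\le k(x,z)\le\sum_a s_a(x)u_a(z). \tag{2}$$

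We call any symmetric $k$ satisfying Equation (2) for some selector a *selection flux*. Its acceptance probability at $x$ is $\rho(x)=\int k(x,z)\,\pi(dz)\le1$. The corresponding kernel $M_k$ has Dirichlet form

$$\mathcal E_k(f)=\tfrac12\iint k(x,z)\,(f(x)-f(z))^2\,\pi(dx)\pi(dz).$$

This class includes MH with any gating network, as well as the routing and switching rules of Anonymous (2026).

Independent mixing with weights $v$ has flux $\min\{u_v(x),u_v(z)\}$. We denote its kernel by $M_v$ and its form by $\mathcal E_v$. Given a $\pi$-reversible local kernel $P$ and $0<\lambda\le1$, set

$$Q_k=(1-\lambda)P+\lambda M_k,\qquad Q_v=(1-\lambda)P+\lambda M_v.$$

**The overlap.** Define

$$\alpha=\max_{v\in\Delta}\pi(\min\{u_v,1\}),\qquad \Lambda=\log_2(2/\alpha). \tag{3}$$

We assume $\alpha>0$, since otherwise every selection flux vanishes.

**Theorem 1 (Reversible selection gains at most a logarithm).** *For every selection flux $k$, there is $v\in\Delta$ such that*

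$$\mathcal E_k(f)\le48\Lambda\,\mathcal E_v(f)\qquad\text{for all }f\in L^2(\pi). \tag{4}$$

*For these same weights, every $\pi$-reversible $P$, every $0<\lambda\le1$ and every centered $f\in L^2(\pi)$,*

$$V(f,Q_v)\le48\Lambda\,V(f,Q_k),\qquad \operatorname{Gap}(Q_k)\le48\Lambda\operatorname{Gap}(Q_v). \tag{5}$$

*If $\gamma=\operatorname{Gap}(Q_k)>0$, there is also $v'\in\Delta$ with*

$$\operatorname{Gap}(Q_{v'})\ge\frac{\gamma}{96\log_2(8/\gamma)}. \tag{6}$$

The proof is in Appendices A.1 and A.2. Equation (6) does not involve the overlap. If any reversible selection rule has a polynomial relaxation time, then so does a fixed mixture.

Since $\mathcal E_v$ is concave in $v$, maximizing $\operatorname{Gap}(Q_v)$ or minimizing $V(f,Q_v)$ is a convex problem in $K$ variables. Its optimum is within a factor $48\Lambda$ of the optimum over all gating functions. For small $K$, the elementary bound $\mathcal E_k\le K\mathcal E_{(1/K,\dots,1/K)}$ is better. It follows from Equation (2) and symmetry.

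**Acceptance and training error.** Integrating Equation (2) over $x$ gives $\rho\le u_w$ with $w_a=\pi(s_a)$. Hence $\alpha\ge\pi(\rho)$. The mean acceptance rate of any one rule therefore bounds the possible gain of all rules.

Suppose next that $\pi=\sum_a\omega_a\pi_a$ and that $r_a$ fits $\pi_a$ with error $\kappa_a=\operatorname{KL}(\pi_a\|r_a)$. Convexity gives $\operatorname{KL}(\pi\|q_\omega)\le\sum_a\omega_a\kappa_a$. The overlap of two distributions is at least $\frac12e^{-\operatorname{KL}}$ (Tsybakov, 2009, Lemma 2.6). Thus

$$\Lambda\le2+\frac1{\ln2}\sum_a\omega_a\kappa_a. \tag{7}$$

The gain from reversible selection grows at most linearly with the excess training loss.

**Several candidates.** Consider a reversible update that moves to one of its draws or stays put. Suppose it makes at most $N\ge1$ draws in expectation from every state. A union bound shows that its flux divided by $N$ is a selection flux. Equations (4) and (5) then hold with $48N\Lambda$, so the limit per draw is unchanged.

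## 4 Selection with memory

A selector may also use a past label, a direction or a counter. Let $\xi$ denote this memory, and let $\Pi$ be a law for $(x,\xi)$ with first marginal $\pi$. A *sampler with memory* repeats two updates.

1. The **global update** $G$ preserves $\Pi$. It chooses a component using $(x,\xi)$ and makes at most one draw. The state $x$ moves to that draw or stays fixed, and the memory may change. Under $\Pi$, the joint law of $x$ before and after the update is symmetric.
2. The **local update** $L$ is $\Pi$-reversible and positive semidefinite. It satisfies $\mathcal E_L(f)\le\mathcal E_P(f)$ for every $f\in L^2(\pi)$, viewed as a function of $(x,\xi)$.

Averaging over $\xi$ shows that the moves of $x$ under $G$ form a selection flux. Neither $G$ nor the full cycle needs to be reversible. For example, $G$ may be an MH step on $(x,\xi)$ followed by any $\Pi$-preserving update of the memory. Lifted MH has this form.

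The second condition holds for $L=P\otimes I$ when $\Pi$ is a product and $P$ is positive. Lazy kernels and squares of reversible kernels are positive. Random and periodic schedules are included by storing a coin or a clock in $\xi$.

**Measuring speed.** Let $X_t$ be the state after $t$ cycles, started from $\Pi$. Following the approach of Chatterjee (2023), we measure speed through empirical averages. Define the *averaging time*

$$T=\min\Big\{\ell\ge1:\operatorname{Var}\Big(\frac1\ell\sum_{t<\ell}f(X_t)\Big)\le\tfrac12\operatorname{Var}_\pi(f)\text{ for all }f\in L^2(\pi)\Big\}. \tag{8}$$

Always $T\ge2$. For a reversible chain with gap $\gamma$, the spectral theorem gives $1/(2\gamma)\le T\le\lceil4/\gamma\rceil$. Our baseline is the best relaxation time of independent mixing,

$$T_\star=\inf_{v\in\Delta}\ \operatorname{Gap}\big(\tfrac12(P+M_v)\big)^{-1}.$$

**Theorem 2 (Memory gains at most a squared logarithm).** *Every sampler with memory satisfying conditions 1 and 2, with $T<\infty$, obeys*

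$$T_\star\le C\,T\,\min\{\Lambda,\log_2T\}^2. \tag{9}$$

*The constant $C$ does not depend on the target, the components, the local kernel or the memory space.*

Appendix A.3 gives the proof. It turns a slowly mixing observable of a fixed mixture into a bounded observable that is also slow for the sampler with memory.

## 5 Sharpness and larger gains

**A ring of modes.** Let $K\ge3$, and let $\pi$ be uniform on $\mathbb Z_K\times[0,1)$. The modes are $\Omega_j=\{j\}\times[0,1)$. The local kernel $P$ resamples uniformly within the current mode. For $j=1,\dots,K$, set

$$\epsilon_j=2^{-j-1},\qquad \eta_j=2^{j-K}/K,\qquad \beta=\epsilon_j\eta_j=2^{-K-1}/K. \tag{10}$$

Link $j$ has two *gateways*, $A_j^-\subset\Omega_{j-1}$ and $A_j^+\subset\Omega_j$. Each has target mass $\epsilon_j/K$, and all gateways are disjoint. Component $r_j$ spreads mass $\eta_j$ uniformly over each of its two gateways. Its remaining mass lies on an extra state of target probability zero.

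All links can carry the same flux, but their importance weights have different scales. A selector can use every link at full capacity. A fixed mixture must divide its weight among them.

**Theorem 3 (Both orders are attained).** *For this family, take $\lambda=1/2$. Then $2^{-K}/K\le\alpha\le2^{(1-K)/2}$, so $\Lambda$ has order $K$. Moreover:*

*(a) Every $v\in\Delta$ has $\operatorname{Gap}(Q_v)\le C\beta/K^3$. One nonzero bounded centered observable $h$ has $V(h,Q_v)\ge cK^3\|h\|_\pi^2/\beta$ for every $v$.*

*(b) MH routing that selects $r_j$ on $A_j^-\cup A_j^+$ has $\operatorname{Gap}(Q_k)\ge\beta/K^2$. Hence $V(h,Q_k)\le2K^2\|h\|_\pi^2/\beta$.*

*(c) A sampler with $K+1$ memory states, satisfying conditions 1 and 2, has $T\le13K/\beta$.*

Routing gains a factor of order $K$, and memory raises the gain to order $K^2$. The logarithms of these relaxation and averaging times are $O(K)$. Thus the orders in Equations (4)–(6) and (9) cannot be improved. The proof is in Appendix A.4.

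**Changing when draws are made.** Now let $s_a(x)\ge0$ be the expected number of draws from $r_a$ at $x$, and require only $\sum_a\pi(s_a)\le1$. A sampler may then spend many draws at a few states.

One such update is the *regeneration kernel* $R_w$. Put $m=\min\{u_w,1\}$. With probability $m(x)$, it replaces $x$ by a rejection sample from the density $m/\pi(m)$, using $q_w$ as the proposal. Otherwise it stays at $x$. Each rejection sample takes $1/\pi(m)$ draws on average, so the stationary cost is one draw per update. If $\pi(m)=0$, we set $R_w=I$.

**Proposition 4 (Gains outside the two classes).** *(a) Let $k$ be symmetric with $\rho\le1$. Suppose Equation (2) holds with $s_a\ge0$ and $\sum_a\pi(s_a)\le1$. Then there are $w,v\in\Delta$ such that*

$$\mathcal E_k\le2\,\mathcal E_{R_w}\le\frac{12}{\alpha}\,\mathcal E_v. \tag{11}$$

*For every $0<\alpha\le1$, there is an example with $K=1$ in which $\frac12(P+R_w)$ has gap at least $1/(5\alpha T_\star)$.*

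*(b) If the symmetry requirement in condition 1 is removed, there are examples with $K=3$, no memory and arbitrarily small $\alpha$ for which $T_\star\ge cT/\alpha$.*

Under the average budget, regeneration with fixed weights is therefore optimal among reversible updates within a factor of two in Dirichlet form. Appendix A.5 gives the proof, and Table 1 collects the results.

Table 1: Largest possible speedup over the best fixed mixture as $\alpha\to0$, with the same local kernel. The first and third rows compare spectral gaps. The second compares $T_\star$ with the averaging time.

| Global update | Draws per update | Largest gain |
|---|---|---|
| Reversible | At most one | $\Theta(\log(1/\alpha))$ |
| With memory, under conditions 1 and 2 | At most one | $\Theta(\log^2(1/\alpha))$ |
| Reversible | At most one on average | $\Theta(1/\alpha)$ |

## 6 Limitations

The bounds are sharp in order, but we have not optimized their constants. The examples are constructed worst cases and do not predict the gain for a particular trained flow. The competing weights depend on the selection rule and the target. We prove that they exist, without bounding the cost of estimating them.

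Theorem 2 concerns the slowest observable and assumes positive local updates. It gives no comparison for each observable separately. Neither main theorem covers transport maps, moves to stored samples, changes of temperature, or adaptation that fails to preserve a stationary law.

## 7 Conclusion

With fixed proposals and one draw per reversible update, state-dependent selection is worth at most a logarithmic factor over well-chosen weights. Within the lifted class studied here, memory can supply one further logarithm. Both factors occur. Letting the state determine how many draws to spend can yield a far larger gain, even with a single proposal.

## Reproducibility statement

The paper uses no experiments. Appendix A proves all four results.

## AI use statement

An AI system wrote this paper, including its proofs. The proofs have not been formally verified.

## A Proofs

### A.1 Decomposing a selection flux

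For a function $0\le m\le1$, define

$$H_m(f)=\min_{c\in\mathbb R}\pi\big(m(f-c)^2\big).$$

Suppose a symmetric $k'\ge0$ has row integrals $\int k'(x,z)\pi(dz)=m(x)$. The inequality $(f(x)-f(z))^2\le2(f(x)-c)^2+2(f(z)-c)^2$ gives

$$\mathcal E_{k'}(f)\le2H_m(f). \tag{A.1}$$

Extend the overlap to the profile

$$\Phi(t)=\max_{v\in\Delta}\pi(\min\{u_v,t\}),\qquad t\ge0.$$

This function is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(1)=\alpha$. The ratio $\Phi(t)/t$ is nonincreasing and at most one. Also $\Phi(\infty)=\max_a\pi(u_a)\le1$.

Fix a selection flux $k$. Equation (2) implies $\rho\le\Phi(\infty)$. Write $(kh)(z)=\int h(x)k(x,z)\pi(dx)$. For every probability density $h$ with respect to $\pi$, Equation (2) gives

$$kh\le u_v,\qquad\text{where }v_a=\pi(hs_a). \tag{A.2}$$

**Lemma A.1 (One mixture covers all states with high acceptance).** *Let $b\ge0$ and $p>0$ satisfy*

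$$\Phi(t)\le\max\{b,pt\}\qquad\text{for all }t>0. \tag{A.3}$$

*Set $S=\{\rho>b\}$. Then some $w\in\Delta$ satisfies $\rho\mathbf 1_S+k\mathbf 1_S\le2p\,u_w$.*

*Proof.* Assume $\pi(S)>0$, since otherwise the claim is immediate. Let $\psi$ be a bounded probability density vanishing outside $S$, and put $R=\pi(\psi\rho)>b$. The function $k\psi$ has integral $R$. By Equation (A.2), it lies below some $u_v$.

Fix $0<t<R/p$. If $k\psi\le t$ almost everywhere, then $R\le\Phi(t)\le\max\{b,pt\}<R$, a contradiction. Hence $Z=\{k\psi>t\}$ has positive measure. With $h=\mathbf 1_Z/\pi(Z)$, symmetry and Equation (A.2) give

$$t<\pi(h\cdot k\psi)=\pi(\psi\cdot kh)\le\max_a\pi(\psi u_a).$$

Letting $t\uparrow R/p$ yields $\max_a\pi(\psi(pu_a-\rho))\ge0$.

As $\psi$ varies, the vectors $(\pi(\psi(pu_a-\rho)))_{a\le K}$ form a convex set disjoint from the open negative orthant. A separating hyperplane gives $v\in\Delta$ with $\pi(\psi(pu_v-\rho))\ge0$ for every such $\psi$. Therefore

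$$\rho\le p\,u_v\quad\text{on }S. \tag{A.4}$$

For $t>b/p$, the set $\{\rho\ge pt\}$ lies in $S$, and $u_v\ge t$ there. Thus $t\,\pi(\rho\ge pt)\le\Phi(t)\le pt$. Letting $t\downarrow b/p$ gives $\pi(S)\le p$. Applying Equation (A.2) to $\mathbf 1_S/\pi(S)$ now gives $k\mathbf 1_S\le p\,u_{v'}$ for some $v'\in\Delta$. Take $w=(v+v')/2$. ∎

**Lemma A.2 (Connecting covered states).** *Let $B,p>0$, $w\in\Delta$ and $0\le m\le\min\{1,B,2pu_w\}$. Then some $v\in\Delta$ satisfies*

$$H_m(f)\le\frac{6B}{\Phi(B/p)}\,\mathcal E_v(f)\qquad\text{for all }f\in L^2(\pi).$$

*Proof.* Put $t=B/p$. Let $w'$ attain $\Phi(t)$, and set $g=\min\{u_{w'},t\}$ and $v=(2w+w')/3$. Then

$$u_v\ge\frac t3\cdot\frac mB,\qquad u_v\ge\frac t3\cdot\frac gt.$$

Both $m/B$ and $g/t$ lie in $[0,1]$, so their minimum is at least their product. Hence $\min\{u_v(x),u_v(z)\}\ge m(x)g(z)/(3B)$. Integrating first over $x$ gives

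$$\mathcal E_v(f)\ge\frac1{6B}\int g(z)\,\pi\big(m(f-f(z))^2\big)\,\pi(dz)\ge\frac{\Phi(t)}{6B}H_m(f).\qquad∎$$

**Proposition A.3 (Logarithmic decomposition).** *Let $0\le\delta\le1$ and $\Lambda_\delta=\log_2(2/\max\{\alpha,\delta\})$. Every selection flux can be written as $k=\sum_{i=1}^nk_i$, with $1\le n\le2\Lambda_\delta$ and each $k_i\ge0$ symmetric, so that the following holds. If $m_i$ is the row integral of $k_i$, some $v\in\Delta$ satisfies*

$$\sum_{i=1}^nH_{m_i}(f)\le12n\,\mathcal E_v(f)+\delta\operatorname{Var}_\pi(f)\qquad\text{for all }f\in L^2(\pi). \tag{A.5}$$

*Proof.* For an interval $(b,B]$, define its *band* to be

$$k(x,z)\,\mathbf 1\{b<\max(\rho(x),\rho(z))\le B\}.$$

Its row integral $m$ is at most $\rho\mathbf 1\{\rho\le B\}\le B$. Every move in the band has an endpoint in $S=\{\rho>b\}$, so also $m\le\rho\mathbf 1_S+k\mathbf 1_S$.

Call the interval *good* if some $p>0$ satisfies Equation (A.3) and $\Phi(B/p)\ge B/2$. For a good interval, Lemmas A.1 and A.2 give weights $v$ with $H_m\le12\mathcal E_v$.

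For each $t>0$, monotonicity of $\Phi$ and of $\Phi(t)/t$ shows that $(b,p)=(\Phi(t),\Phi(t)/t)$ satisfies Equation (A.3). We choose intervals by a doubling construction, in the spirit of the discretization of quasi-concave functions (Brudnyi & Krugljak, 1991).

*High acceptance.* Put $b_0=\max\{\alpha,\delta\}$. For each integer $i\ge0$ with $b=2^ib_0<\Phi(\infty)$, take the interval $(b,2b]$. Choose $t$ with $\Phi(t)=b$, and set $p=b/t$. Then $\Phi(2b/p)=\Phi(2t)\ge b$, so the interval is good. At most $\Lambda_\delta$ such intervals cover $(b_0,\Phi(\infty)]$.

*Low acceptance, when $\delta\ge\alpha$.* Add the interval $(0,\delta]$. Its row integral is at most $\delta$, so $H_m(f)\le\delta\operatorname{Var}_\pi(f)$. Assign it arbitrary weights.

*Low acceptance, when $\delta<\alpha$.* Start from $t_0=1$. Given $t_i$ with $\Phi(t_i)/t_i=2^i\alpha$, set $B=\Phi(t_i)$ and $p=2^{i+1}\alpha$.

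- If some $t_{i+1}\in(0,t_i)$ has $\Phi(t_{i+1})/t_{i+1}=p$, set $b=\Phi(t_{i+1})$ and continue.
- Otherwise, continuity and monotonicity give $\Phi(t)\le pt$ for all $t$. Set $b=0$ and stop.

In both cases Equation (A.3) holds, and $\Phi(B/p)=\Phi(t_i/2)\ge B/2$. Thus $(b,B]$ is good. Since $2^i\alpha\le1$ at every stage, at most $\Lambda=\Lambda_\delta$ such intervals cover $(0,\alpha]$.

The chosen intervals are disjoint, their number $n$ is at most $2\Lambda_\delta$, and their bands sum to $k$ almost everywhere. Let $v$ be the average of their weights $v^1,\dots,v^n$. Concavity of the minimum gives $\sum_i\mathcal E_{v^i}\le n\mathcal E_v$, which proves Equation (A.5). ∎

### A.2 Proof of Theorem 1

Equations (A.1) and (A.5) give

$$\mathcal E_k(f)\le48\Lambda_\delta\,\mathcal E_v(f)+2\delta\operatorname{Var}_\pi(f). \tag{A.6}$$

Taking $\delta=0$ proves Equation (4). Since $48\Lambda\ge1$, it follows that $\mathcal E_{Q_k}\le48\Lambda\,\mathcal E_{Q_v}$. The definition of the gap, and Equation (1) with $h$ rescaled, give Equation (5).

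For Equation (6), take $\delta=\gamma/4\le1/2$, and call the resulting weights $v'$. Then

$$\gamma\operatorname{Var}_\pi(f)\le\mathcal E_{Q_k}(f)\le48\log_2(8/\gamma)\,\mathcal E_{Q_{v'}}(f)+\tfrac\gamma2\operatorname{Var}_\pi(f).$$

Rearranging proves the claim. ∎

### A.3 Proof of Theorem 2

Apply Proposition A.3 to the selection flux $k$ of $G$, obtaining $n$, the functions $m_i$ and weights $v$. Fix any

$$\gamma>\operatorname{Gap}\big(\tfrac12(P+M_v)\big)+\frac{\delta}{24n}.$$

We will show that $\gamma\ge1/(1536n^2T)$. For $\mathbf c=(c_1,\dots,c_n)\in\mathbb R^n$, define

$$D(f,\mathbf c)=\mathcal E_P(f)+\frac1{12n}\sum_i\pi\big(m_i(f-c_i)^2\big).$$

By Equation (A.5), there are a nonconstant $h\in L^2(\pi)$ and a vector $\mathbf c^0$ with $D(h,\mathbf c^0)\le2\gamma\operatorname{Var}_\pi(h)$. Subtract a median of $h$ from $h$ and from each $c_i^0$. Then $D(h,\mathbf c^0)\le2\gamma\pi(h^2)$, and zero is a median of $h$.

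**Step 1: truncate the observable.** For $j\in\mathbb Z$ and $\sigma=\pm1$, put

$$\varphi_{j,\sigma}(y)=\min\{1,(\sigma2^{-j}y-1)_+\}.$$

These functions satisfy $\sum_{j,\sigma}2^j|\varphi_{j,\sigma}(y)-\varphi_{j,\sigma}(y')|=|y-y'|$, and

$$\sum_{j,\sigma}4^j\mathbf 1\{\varphi_{j,\sigma}(y)=1\}=\sum_{j:\,2^{j+1}\le|y|}4^j\in[y^2/12,\ y^2/3].$$

Consequently,

$$\sum_{j,\sigma}4^jD\big(\varphi_{j,\sigma}(h),\varphi_{j,\sigma}(\mathbf c^0)\big)\le D(h,\mathbf c^0)\le24\gamma\sum_{j,\sigma}4^j\pi(\varphi_{j,\sigma}(h)=1).$$

The last sum is finite and positive. Some pair $(j,\sigma)$ therefore gives $f=\varphi_{j,\sigma}(h)$ and $\mathbf c=\varphi_{j,\sigma}(\mathbf c^0)$ with

$$0\le f\le1,\qquad \pi(f=0)\ge\tfrac12,\qquad \mu:=\pi(f=1)>0,\qquad D(f,\mathbf c)\le24\gamma\mu. \tag{A.7}$$

**Step 2: flatten it near the band centers.** Let $O$ be the union of the intervals $[c_i-\frac1{4n},c_i+\frac1{4n}]$. Its length is at most $1/2$. Define

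$$\chi(y)=\frac{\operatorname{Leb}([0,y]\setminus O)}{\operatorname{Leb}([0,1]\setminus O)},\qquad F=\chi(f).$$

The map $\chi$ is 2-Lipschitz on $[0,1]$ and fixes both endpoints. Hence $0\le F\le1$, $\mathcal E_P(F)\le4\mathcal E_P(f)$, and

$$\operatorname{Var}_\pi(F)\ge\pi(F=0)\,\pi(F=1)\ge\mu/2. \tag{A.8}$$

The flat intervals give

$$|\chi(y)-\chi(c_i)|\le2\Big(|y-c_i|-\frac1{4n}\Big)_+\le2n(y-c_i)^2.$$

Apply the triangle inequality through $\chi(c_i)$ within band $i$, and sum over bands:

$$\iint k(x,z)\,|F(x)-F(z)|\,\pi(dx)\pi(dz)\le4n\sum_i\pi\big(m_i(f-c_i)^2\big). \tag{A.9}$$

**Step 3: bound its increments.** Write the stationary trajectory as $Z_t\xrightarrow{G}Z_t'\xrightarrow{L}Z_{t+1}$. Decompose

$$F(X_\ell)-F(X_0)=S_G+S_L$$

into the sums of its global and local increments. By stationarity, $\mathbb E|S_G|$ is at most $\ell$ times the left side of Equation (A.9).

For the local sum, let $g=(I+L)^{-1}F\in L^2(\Pi)$. Then

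$$F(Z_{t+1})-F(Z_t')=\big[g(Z_{t+1})-Lg(Z_t')\big]-\big[g(Z_t')-Lg(Z_{t+1})\big].$$

The first brackets are martingale differences. Given $Z_{t+1}$ and all later states, $Z_t'$ has law $L(Z_{t+1},\cdot)$, by the Markov property and reversibility of $L$. The second brackets are therefore reverse martingale differences. Each bracket has second moment

$$\|g\|_\Pi^2-\|Lg\|_\Pi^2=\langle F,(I-L)(I+L)^{-1}F\rangle_\Pi\le\mathcal E_L(F)\le\mathcal E_P(F).$$

The first inequality uses positivity of $L$. It follows that $\mathbb ES_L^2\le4\ell\,\mathcal E_P(F)\le16\ell\,\mathcal E_P(f)$.

Since $|S_G+S_L|\le1$, we have $(S_G+S_L)^2\le2|S_G|+2S_L^2$. Indeed, this is immediate when $|S_G|\ge1$, and otherwise follows from $S_G^2\le|S_G|$. Combining the bounds with Equation (A.7) gives

$$\mathbb E\big(F(X_\ell)-F(X_0)\big)^2\le96n^2\ell\,D(f,\mathbf c)\le2304\,n^2\ell\gamma\mu. \tag{A.10}$$

**Step 4: compare with the averaging time.** Use Equations (8), (A.8) and (A.10), together with $\sum_{s,t<T}|s-t|\le T^3/3$:

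$$\frac\mu4\le\operatorname{Var}_\pi(F)-\operatorname{Var}\Big(\frac1T\sum_{t<T}F(X_t)\Big)=\frac1{2T^2}\sum_{s,t<T}\mathbb E\big(F(X_s)-F(X_t)\big)^2\le384\,n^2T\gamma\mu.$$

This proves the claimed bound on $\gamma$. Letting $\gamma$ decrease to its lower limit yields

$$\frac1{T_\star}\ge\frac1{1536n^2T}-\frac\delta{24n}.$$

With $\delta=0$, we obtain $T_\star\le6144\Lambda^2T$. With $\delta=2^{-12}T^{-2}$, we have $n\le26+4\log_2T$ and $n\delta\le1/(128T)$. In that case $T_\star\le3072n^2T$. Since $T\ge2$, these two bounds prove Equation (9). ∎

### A.4 Proof of Theorem 3

On the gateways of link $j$, we have $u_j=K\eta_j/\epsilon_j$. Component $K$ alone has overlap $2\epsilon_K/K=2^{-K}/K$. Every mixture has overlap at most

$$\sum_j2\min\{\epsilon_j/K,\eta_j\}\le2K\sqrt{\beta/K}=2^{(1-K)/2}.$$

For $f\in L^2(\pi)$, write $\bar f=Pf$ and $e=f-\bar f$. Then $\mathcal E_P(f)=\|e\|_\pi^2$. We also use $|1-\zeta|\ge4/K$ for every $K$th root of unity $\zeta\ne1$.

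**(a) Fixed mixtures.** Only moves between gateways can be accepted. For $i\le j$, the flux of $M_v$ between a gateway of link $i$ and a gateway of link $j$ is at most

$$\frac{\epsilon_i}K\cdot\frac{\epsilon_j}K\cdot\frac{v_iK\eta_i}{\epsilon_i}=\frac\beta K\,v_i2^{i-j}.$$

The two modes involved are at cyclic distance at most $j-i+1$. Let $h$ be the cyclic distance of the mode from $0$, centered under $\pi$. Then $\mathcal E_P(h)=0$ and $\|h\|_\pi^2\ge cK^2$, while

$$\mathcal E_v(h)\le\frac{4\beta}K\sum_iv_i\sum_{l\ge0}2^{-l}(l+1)^2=\frac{48\beta}K.$$

This proves the gap bound. Taking multiples of $h$ in Equation (1) gives $V(h,Q_v)\ge2\|h\|_\pi^4/\mathcal E_{Q_v}(h)$, which proves the variance bound.

**(b) Routing.** The selector outside the gateways is irrelevant, since those states are never proposed. The MH flux equals $u_j$ on $(A_j^-\cup A_j^+)^2$ for each $j$, and vanishes elsewhere. Each link carries flux $\beta/K$ in each direction. Fourier expansion on $\mathbb Z_K$ gives

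$$\mathcal E_k(\bar f)=\frac\beta K\sum_j(\bar f_j-\bar f_{j-1})^2\ge\frac{16\beta}{K^2}\operatorname{Var}_\pi(\bar f).$$

Since $\mathcal E_k(e)\le2\|e\|_\pi^2$, we also have

$$\mathcal E_k(\bar f)\le2\mathcal E_k(f)+4\mathcal E_P(f). \tag{A.11}$$

Therefore

$$\operatorname{Var}_\pi(f)=\operatorname{Var}_\pi(\bar f)+\mathcal E_P(f)\le\Big(\frac{K^2}{4\beta}+1\Big)\big(\mathcal E_k(f)+\mathcal E_P(f)\big)\le\frac{K^2}\beta\,\mathcal E_{Q_k}(f).$$

The variance bound follows from $V(h,Q_k)\le2\|h\|_\pi^2/\operatorname{Gap}(Q_k)$.

**(c) Memory.** Let $\xi\in\{0,\dots,K\}$ have probabilities

$$\nu_0=\nu_K=\tfrac13,\qquad \nu_\xi=\frac1{3(K-1)}\quad(0<\xi<K).$$

Set $\Pi=\pi\otimes\nu$ and $L=P\otimes I$. The kernel $L$ is an orthogonal projection, so condition 2 holds. For each link, arrange its cells in the loop

$$(A_j^-,0)\to\cdots\to(A_j^-,K)\to(A_j^+,K)\to\cdots\to(A_j^+,0)\to(A_j^-,0).$$

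From a cell with memory $\xi$, the update $G$ advances along this loop with probability $\eta_j/(3\nu_\xi)\le1$. Steps that change $\xi$ leave $x$ fixed. The two steps that change gateways have probability $\eta_j$. They are performed by drawing once from $r_j$ and accepting exactly when the draw lies in the opposite gateway. In all other cases, $G$ does nothing.

Every edge of the loop carries stationary flux $\beta/(3K)$ and delivers a uniform state in its destination cell. Hence $G$ preserves $\Pi$. The two gateway crossings have equal flux, so the moves of $x$ are symmetric. Condition 1 holds.

Let $J_t$ be the mode of $X_t$. Because $L$ resamples within the mode, $Y_t=(J_t,\xi_t)$ is a Markov chain. Call its kernel $\bar Q$. From memory $\xi$, it moves up and down with probability $\beta/(3\nu_\xi)$ each. At $\xi=K$, an upward move increases $J$ instead of $\xi$. At $\xi=0$, a downward move decreases $J$ instead of $\xi$.

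Fix a $K$th root of unity $\zeta\ne1$. The Poisson equation $(I-\bar Q)[\zeta^Jg(\xi)]=\zeta^J$ becomes

$$\beta\,[2g(\xi)-g(\xi+1)-g(\xi-1)]=3\nu_\xi, \tag{A.12}$$

with the conventions $g(K+1)=\zeta g(K)$ and $g(-1)=\bar\zeta g(0)$. Put $y=1-\zeta$. For $0\le\xi\le K$, a solution is

$$g(\xi)=\frac{\xi(K-\xi)}{2\beta(K-1)}+\frac\xi Kz+\Big(1-\frac\xi K\Big)\bar z,\qquad z=\frac{3(\bar y+2/K)}{2\beta(1+1/K)|y|^2}.$$

The interior equations follow by taking second differences. The equation at $\xi=K$ reduces to $(z-\bar z)/K+yz=3/(2\beta)$, which follows from $y+\bar y=|y|^2$. The equation at $\xi=0$ is its complex conjugate.

The bound $|y|\ge4/K$ gives $|z|\le9K/(16\beta)$. The quadratic term is at most $3K/(16\beta)$. Thus $|g|\le B:=K/\beta$.

Now let $f$ be centered with $\|f\|_\pi=1$. By Fourier expansion and Parseval's identity, $\bar f=(I-\bar Q)\phi$ for a real function $\phi$ with $L^2$ norm at most $B$. Hence

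$$\sum_{t<\ell}f(X_t)=\phi(Y_0)-\phi(Y_\ell)+\sum_{t<\ell}\big[\phi(Y_{t+1})-\bar Q\phi(Y_t)\big]+\sum_{t<\ell}e(X_t).$$

Both sums on the right have orthogonal terms. Each term of the first has second moment $\|\phi\|^2-\|\phi-\bar f\|^2\le2B$. Each term of the second has second moment at most one. The standard deviation of the empirical average is therefore at most

$$\frac{2B}\ell+\sqrt{\frac{2B}\ell}+\frac1{\sqrt\ell}.$$

Since $B\ge144$, this is below $1/\sqrt2$ for $\ell=\lceil12B\rceil$. Thus $T\le13K/\beta$. ∎

### A.5 Proof of Proposition 4

**(a) Average budgets.** Choose $w\in\Delta$ with $w_a\ge\pi(s_a)$ for every $a$. Integrating Equation (2) over $x$ and using symmetry gives $\rho\le m:=\min\{u_w,1\}$. Equation (A.1) then gives $\mathcal E_k\le2H_m$.

If $\pi(m)=0$, there is nothing to prove. Otherwise $R_w$ has flux $m(x)m(z)/\pi(m)$, so $\mathcal E_{R_w}=H_m$. Lemma A.2 with $B=p=1$ gives $H_m\le(6/\alpha)\mathcal E_v$ for some $v$. This proves Equation (11).

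For the example, take two modes of mass $1/2$, with $P$ resampling within each mode. Give each mode a gateway of mass $\alpha/2$. Let the single proposal equal $\pi$ on the gateways and put its remaining mass on a null state. Its overlap is $\alpha$.

Independence MH has flux $\alpha^2/4$ between the modes. Testing with a mode indicator gives $1/T_\star\le\alpha^2/2$. Regeneration has $\mathcal E_{R_w}(\bar f)=\alpha\operatorname{Var}_\pi(\bar f)$. The argument of Equation (A.11) gives

$$\operatorname{Var}_\pi(f)\le\frac5\alpha\big(\mathcal E_{R_w}(f)+\mathcal E_P(f)\big).$$

The gap of $\frac12(P+R_w)$ is therefore at least $\alpha/10\ge1/(5\alpha T_\star)$.

**(b) Asymmetric flux.** Use the same two modes and local kernel, and let $0<\epsilon\le1/4$. Place a set $A_1$ of mass $\epsilon^2$ in the first mode. Place disjoint sets $A_2,A_3$ of masses $\epsilon$ and $1/4$ in the second.

With indices modulo three, let $r_i$ spread mass $\epsilon^2/\pi(A_i)$ over $A_{i+1}$ in proportion to $\pi$. Its remaining mass lies on a null state. Every mixture then satisfies

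$$u_v\le4\ \text{ on }A_1,\qquad u_v\le1/\epsilon\ \text{ on }A_2,\qquad u_v\le4\epsilon\ \text{ on }A_3,$$

and $u_v=0$ elsewhere. Thus $\alpha\le3\epsilon$, while $r_1$ alone gives $\alpha\ge\epsilon$. The flux of $M_v$ between the modes is at most $4\epsilon^3+\epsilon^3$. Hence $T_\star\ge1/(10\epsilon^3)$.

Now let $G$ draw from $r_i$ on $A_i$ and accept exactly when the draw lies in $A_{i+1}$. Outside these sets, $G$ does nothing. Each edge of the cycle carries flux $\epsilon^2$, so $G$ preserves $\pi$.

Alternating $G$ with $P$ gives a two-state mode chain with switching probability $2\epsilon^2$. The within-mode residuals are uncorrelated with each other and with the mode sequence. Therefore $T\le C/\epsilon^2$, and $T_\star/T\ge c/\epsilon\ge c/\alpha$. ∎
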